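\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[A short proof of Berry--Esseen for finite free convolution]
{A short proof of the Berry--Esseen theorem for finite free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arizmendi and Perales showed that, for real-rooted polynomials of degree $d\ge2$ with mean zero and normalized variance, the finite free central limit theorem holds with rate $C_d\,n^{-1/2}$ in the L\'evy distance. We derive this from the binomial theorem and the pigeonhole principle.
\end{abstract}
\maketitle

\section{Introduction}

The finite free additive convolution $\boxplus_d$ is an operation on polynomials of degree $d$ that goes back to Walsh \cite{Wal}. Marcus, Spielman and Srivastava \cite{MSS} identified it with an expected characteristic polynomial of a sum of random matrices. Its central limit theorem is due to Marcus \cite[Theorem 6.7]{Mar}. The part of the Gaussian is played by a dilation of the Hermite polynomial
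$$H_d(x)=\sum_{k=0}^{\lfloor d/2\rfloor}\frac{(-1)^k\,d!}{2^k\,k!\,(d-2k)!}\,x^{d-2k},$$
where the dilation by $t>0$ is $D_tf(x):=t^df(x/t)$.

Under suitable moment assumptions, the classical and the free central limit theorems both hold with an error of order $n^{-1/2}$, see \cite{Ber,Es} and \cite{CG,Kar}. Arizmendi and Perales \cite{AP23} obtained the same order for $\boxplus_d$. The purpose of this note is to give a simpler proof of their result.

For a real-rooted polynomial $p$ of degree $d$, let $\mu_p$ be the probability measure with mass $1/d$ at each root, counted with multiplicity, and let $m_j$ be its moments. We write $L(p,q)$ for the L\'evy distance between $\mu_p$ and $\mu_q$. Leading coefficients play no role, so we take $p$ to be monic.

\begin{thm}\label{main}
For each $d\ge2$ there is a constant $C_d$, depending only on $d$, with the following property. If $p$ is a monic real-rooted polynomial of degree $d$ with $m_1=0$ and $m_2=(d-1)/d$, then for every integer $n\ge1$,
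$$L\left(D_{1/\sqrt n}(p^{\boxplus_d n}),\,D_{1/\sqrt d}(H_d)\right)<\frac{C_d}{\sqrt n}.$$
If instead $m_1=0$ and $m_2=1$, the same holds with $D_{1/\sqrt{d-1}}(H_d)$ as the limit.
\end{thm}

The first assertion is the form in which the theorem is proved in \cite[Proposition 3.3]{AP23}, where the condition on $m_2$ is written as $\kappa_2=1$. The statement of \cite[Theorem 1.1]{AP23} pairs $m_2=1$ with the limit $D_{1/\sqrt d}(H_d)$. This is a slip in the normalization: for $p=x^2-1$ all the rescaled powers equal $x^2-1$, whereas $D_{1/\sqrt2}(H_2)=x^2-\frac12$. Theorem \ref{main} covers both ways of correcting it.

The proof in \cite{AP23} rests on the finite free cumulants of \cite{AP18}. It bounds them through the moment-cumulant formula, returns to coefficients through a sum over set partitions, and locates the roots with Rouch\'e's theorem. The closest other work we know is that of Kim and Kim \cite{KK}, which refines arguments of Craven and Csordas \cite{CC} on iterated differential operators. For a fixed operator, the proof of \cite[Theorem 2.1]{KK} gives an $O(n^{-1/2})$ estimate for the coefficients, by taking the logarithm of the symbol and passing from bounds on analytic functions to operator norms. Finite free convolution is not discussed there and no rate is given for the roots, but tracking the constants and adding a root perturbation argument would lead to Theorem \ref{main}. A local estimate near $H_d$, for dyadic powers, appears in \cite{HH}.

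Our proof needs no cumulants, logarithms or complex analysis. It consists of two observations. First, by the binomial theorem, all the rescaled powers of $p$ are values of \emph{one polynomial in $t$} at the points $t=n^{-1/2}$, and its value at $t=0$ is the Hermite limit. Second, by the pigeonhole principle, the distance from a polynomial to this limit is controlled by its $d$ values at the roots of the limit. The ingredients are old. The operator form of $\boxplus_d$ is from \cite{MSS,Mar}, and the expansion is Euler's expansion of $(1+V/n)^n$. Evaluating one polynomial at the roots of another is the device behind Ostrowski's bound on the perturbation of roots \cite{Ost}.

Section 2 fixes the notation. Section 3 contains the proof of Theorem \ref{main}, followed by a computation of the leading term of the error.

\section{Preliminaries}

Throughout, $\partial=d/dx$ acts on polynomials of degree at most $d$.

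\subsection{Finite Free Convolution}
Write $p(x)=\sum_{i=0}^d(-1)^ia_i^p\,x^{d-i}$, and likewise for $q$. By definition,
$$p\boxplus_d q=\sum_{i+j\le d}(-1)^{i+j}\frac{(d-i)!\,(d-j)!}{d!\,(d-i-j)!}\,a_i^pa_j^q\,x^{d-i-j}.$$
If $p$ and $q$ are monic and real-rooted of degree $d$, then so is $p\boxplus_dq$ \cite{Wal,MSS}. We need this only so that the distance in Theorem \ref{main} is defined.

Put
$$P(s)=\sum_{i=0}^dc_is^i,\qquad c_i=(-1)^i\frac{(d-i)!}{d!}\,a_i^p.$$
Then $p=P(\partial)x^d$, and the definition above reads $p\boxplus_dq=P(\partial)q$. Hence $p^{\boxplus_dn}=P(\partial)^nx^d$. Since $D_t\partial=t\partial D_t$ and $D_tx^d=x^d$, we get
\begin{equation}\label{power}
D_t(p^{\boxplus_dn})=P(t\partial)^nx^d.
\end{equation}

\subsection{Hermite polynomials}
The formula for $H_d$ says that, for $v>0$,
\begin{equation}\label{hermite}
D_{\sqrt v}(H_d)=\sum_{k=0}^{\lfloor d/2\rfloor}\frac1{k!}\Bigl(-\frac v2\,\partial^2\Bigr)^kx^d.
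\end{equation}
Being an orthogonal polynomial, $H_d$ has $d$ distinct real roots \cite[Theorem 3.3.1]{Sz}.

\subsection{L\'evy distance}
If $F$ and $G$ are the distribution functions of $\mu_p$ and $\mu_q$, then $L(p,q)$ is the infimum of the $\varepsilon>0$ such that
\begin{equation}\label{levy}
F(x-\varepsilon)-\varepsilon\le G(x)\le F(x+\varepsilon)+\varepsilon\qquad\text{for all }x\in\mathbb R.
\end{equation}
Clearly $L(p,q)\le1$. If the roots of $p$ and $q$ can be paired at distances at most $\varepsilon$, then $F(x-\varepsilon)\le G(x)\le F(x+\varepsilon)$, and so $L(p,q)\le\varepsilon$.

\section{Proof of Theorem 1.1}

Let $p$ be as in the theorem, and set
$$v=\frac{m_2}{d-1},\qquad h=D_{\sqrt v}(H_d),\qquad q_n=D_{1/\sqrt n}(p^{\boxplus_dn}).$$
Thus $v$ is $1/d$ or $1/(d-1)$, and $h$ is the claimed limit in both cases. Let $z_1<\dots<z_d$ be the roots of $h$. We choose $\delta\in(0,1]$, depending only on $d$, such that the intervals $(z_i-\delta,z_i+\delta)$ are disjoint.

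\begin{lem}\label{values}
There is a constant $M$, depending only on $d$, such that $|q_n(z_i)|\le M/\sqrt n$ for all $i$ and all $n\ge1$.
\end{lem}

\begin{proof}
The roots of $p$ have sum $0$, and their squares have sum $d(d-1)v$. So $a_1^p=0$ and $a_2^p=-d(d-1)v/2$, that is, $c_1=0$ and $c_2=-v/2$. Therefore
$$P(t\partial)=1+t^2V_t,\qquad V_t:=-\frac v2\,\partial^2+\sum_{j=3}^dc_j\,t^{j-2}\partial^j.$$
Note that $V_t^kx^d=0$ when $2k>d$. For $t=n^{-1/2}$ we have $\binom nkt^{2k}=\frac1{k!}\prod_{l=0}^{k-1}(1-lt^2)$ for every $k\ge0$. By \eqref{power} and the binomial theorem, $q_n$ is thus the value at $t=n^{-1/2}$ of
\begin{equation}\label{Q}
Q_t:=\sum_{k=0}^{\lfloor d/2\rfloor}\frac1{k!}\prod_{l=0}^{k-1}(1-lt^2)\;V_t^k\,x^d.
\end{equation}
This expression does not involve $n$, and $Q_0=h$ by \eqref{hermite}. Hence $Q_t(z_i)$ is a polynomial in $t,c_3,\dots,c_d$, with coefficients independent of $p$, which vanishes at $t=0$. So $Q_t(z_i)/t$ is also such a polynomial. The roots of $p$ lie in $[-d,d]$, so the $c_j$ are bounded in terms of $d$. The same is then true of $Q_t(z_i)/t$ for $0<t\le1$.
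\end{proof}

\begin{lem}\label{roots}
Let $q$ be a monic polynomial with real roots $y_1\le\dots\le y_d$, and let $\varepsilon=\delta^{-d}\max_i|q(z_i)|$. Then $L(q,h)\le\varepsilon$. If $\varepsilon<1$, then also $|y_i-z_i|\le\varepsilon$ for all $i$.
\end{lem}

\begin{proof}
As $L\le1$, we may assume $\varepsilon<1$. Then $\prod_j|z_i-y_j|=|q(z_i)|<\delta^d$, so each of the $d$ disjoint intervals $(z_i-\delta,z_i+\delta)$ contains a root of $q$. There are only $d$ roots, so the $i$-th interval contains $y_i$ and no other. Consequently
$$|z_i-y_i|\,\delta^{d-1}\le|q(z_i)|\le\varepsilon\delta^d.$$
This gives $|y_i-z_i|\le\varepsilon$ for all $i$, and hence $L(q,h)\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The two lemmas give $L(q_n,h)\le M\delta^{-d}/\sqrt n$ for all $n\ge1$. Take $C_d=1+M\delta^{-d}$.
\end{proof}

The rest of the note is not needed for the theorem. It is shown in \cite{AP23} that the order $n^{-1/2}$ is optimal when $m_3\ne0$, and that it improves to $n^{-1}$ when $m_3=0$. One more term of \eqref{Q} gives both facts for large $n$, together with the exact leading coefficient.

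\begin{prop}\label{sharp}
Let $d\ge3$ and let $p$ be as in Theorem \ref{main}. Then
$$L(q_n,h)=\frac{(d-1)\,|m_3|}{3(d-2)\,m_2^2\,\sqrt n}\,\max_i|z_i^2-m_2|+O\Bigl(\frac1n\Bigr),$$
where the maximum is positive and the implied constant depends only on $d$.
\end{prop}

\begin{proof}
We may assume that $n$ is large in terms of $d$. Put $t=n^{-1/2}$. Expanding \eqref{Q} in $t$ gives $q_n=h+tc_3h'''+O(t^2)$ coefficientwise. By the two lemmas, the ordered roots of $q_n$ satisfy $y_i=z_i+O(t)$. The equation $q_n(y_i)=0$ therefore yields
$$y_i-z_i=-t\,c_3\,\frac{h'''(z_i)}{h'(z_i)}+O(t^2).$$
The Hermite equation $vh''=xh'-d\cdot h$ and its derivative give $h'''(z_i)/h'(z_i)=(z_i^2-m_2)/v^2$. By Newton's identities $a_3^p=dm_3/3$, so $c_3=-m_3/(3(d-1)(d-2))$. Thus $\max_i|y_i-z_i|$ has the stated expansion.

It remains to see that $L(q_n,h)=\max_i|y_i-z_i|$ once $L(q_n,h)<1/d$. Both distribution functions take values in $\frac1d\mathbb Z$. So if \eqref{levy} holds with $\varepsilon<1/d$, then $F(x-\varepsilon)\le G(x)\le F(x+\varepsilon)$ for all $x$, which forces $|y_i-z_i|\le\varepsilon$ for all $i$. The reverse inequality was noted in Section 2.3. Finally, three distinct real numbers cannot have the same square, so the maximum is positive.
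\end{proof}

\begin{rem}
Theorem \ref{main} also holds for every real $n>0$ for which the fractional power $p^{\boxplus_dn}$ of \cite{AP18} is real-rooted. That power is $P(\partial)^nx^d$, with $P^n$ given by the binomial series. The proof above is unchanged for $n\ge1$, and for $n<1$ we have $L\le1<C_d/\sqrt n$.
\end{rem}

\begin{rem}
We have not tried to make $C_d$ small, but it cannot be chosen independently of $d$. Let $d\ge3$ be odd, so that $0$ is a root of $h$. Let $p$ have one root at $\sqrt{d-1}$ and all the others at $-1/\sqrt{d-1}$. Then $m_1=0$, $m_2=1$ and $m_3=(d-2)/\sqrt{d-1}$. Proposition \ref{sharp}, applied to $p$ and to $D_{\sqrt{(d-1)/d}}(p)$, shows that $C_d\ge(d-1)/(3\sqrt d)$ in either normalization.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AP18} O. Arizmendi and D. Perales, Cumulants for finite free convolution, \emph{J. Combin. Theory Ser. A} 155 (2018), 244--266.

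\bibitem{AP23} O. Arizmendi and D. Perales, A Berry--Esseen type theorem for finite free convolution, arXiv:2310.15485 (2023).

\bibitem{Ber} A. C. Berry, The accuracy of the Gaussian approximation to the sum of independent variates, \emph{Trans. Amer. Math. Soc.} 49 (1941), 122--136.

\bibitem{CG} G. P. Chistyakov and F. G\"otze, Limit theorems in free probability theory. I, \emph{Ann. Probab.} 36 (2008), 54--90.

\bibitem{CC} T. Craven and G. Csordas, Differential operators of infinite order and the distribution of zeros of entire functions, \emph{J. Math. Anal. Appl.} 186 (1994), 799--820.

\bibitem{Es} C.-G. Esseen, \emph{On the Liapounoff limit of error in the theory of probability}, Almqvist \& Wiksell, 1942.

\bibitem{HH} B. Hashemi and J. Hyun, When finite free curves split, arXiv:2609.10367 (2026).

\bibitem{Kar} V. Kargin, Berry--Esseen for free random variables, \emph{J. Theoret. Probab.} 20 (2007), 381--395.

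\bibitem{KK} M.-H. Kim and Y.-O. Kim, On the P\'olya--Wiman properties of differential operators, arXiv:1506.00350 (2015).

\bibitem{Mar} A. W. Marcus, Polynomial convolutions and (finite) free probability, arXiv:2108.07054 (2021).

\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, Finite free convolutions of polynomials, \emph{Probab. Theory Related Fields} 182 (2022), 807--848.

\bibitem{Ost} A. Ostrowski, Recherches sur la m\'ethode de Graeffe et les z\'eros des polynomes et des s\'eries de Laurent, \emph{Acta Math.} 72 (1940), 99--257.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., Amer. Math. Soc. Colloq. Publ. 23, 1975.

\bibitem{Wal} J. L. Walsh, On the location of the roots of certain types of polynomials, \emph{Trans. Amer. Math. Soc.} 24 (1922), 163--180.

\end{thebibliography}

\end{document}
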